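# How Much Clock Drift Hides a Mutual Excitation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of the dependency graph of a non-stationary Hawkes process when every node is timestamped by its own drifting clock. If the mutual excitations have strength of order $w$, the largest tolerable drift per unit time is $w^3$, up to powers of $\log(1/w)$. Below this threshold, an efficient algorithm recovers a sparse $n$-node graph from an observation window of length $O(\log n)$, although the clocks may drift arbitrarily far apart. Above it, an adversarial clock can make a parent and its child look independent without adding or removing an event, however long they are observed. For constant baselines and shift-invariant kernels, the threshold is $w^2$.

## I. Introduction

When baseline rates change over time, correlated activity at two sites need not mean that one excites the other. Mossel and Sridhar [1] showed that fine timing settles the matter. An excitation makes a rate jump immediately after an event, which a smooth environment cannot do. Counting the orders in which nearby events occur then recovers the dependency graph.

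This presupposes a common clock. The method of [1] tolerates perturbations within bins of width $\log^{-17}n$ over a window of length $\log^{100}n$, so a relative clock speed error above $\log^{-117}n$ already exceeds its tolerance. Yet separate sensors and servers keep separate time. We ask how accurate their clocks have to be.

*Contributions.* We determine the answer up to logarithmic factors when the mutual excitations are of a common order $w$. It is $w^3$ for non-stationary processes and $w^2$ for homogeneous ones, and it does not depend on $n$. Our algorithm chains together short windows in which a jump is visible at some lag. It examines two nodes at a time, so other nodes may be unobserved. Our lower bound holds for every estimator and every observation time. In it, the environment cancels the slowly varying part of an excitation, and the clock scatters the jump that remains.

*Related work.* The closest model is that of Trouleau et al. [2], who shift each stream by one unknown constant and propose an estimator that they evaluate experimentally. Cheng, Gong and Xie [3] treat uncertain event times. With a common clock, Linkerhägner et al. [4] show that time of order $\log n$ is necessary and sufficient for stationary, weakly coupled networks with a known exponential kernel. Chen et al. [5] analyze the bias caused by correlated baselines, including sinusoidal ones. We know of no earlier recovery guarantee or impossibility theorem for accumulating drift.

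Several of our tools come from elsewhere. Chains of locally significant windows are used to detect filaments in [6]. Our random clock is a variant of the unpredictable paths of [7], [8], which Arias-Castro et al. [9] used in a second moment argument to hide a path among independent Gaussians. Here the data at different lags are built from the same events, so a different second moment calculation is needed. Our extension to all observation times adapts Marton's coupling [10].

*Notation.* We write $[n]=\{1,\dots,n\}$. Constants in Sections III–IV and Appendices A–C depend only on the model constants listed below. In Section V and Appendices D–E, constants are absolute, limits are as $w\to0$, and $\tilde O$ hides a fixed power of $\log(1/w)$.

*Organization.* Section II states the model and results. Sections III and IV describe and analyze the algorithm. Section V proves the lower bound, and Section VI concludes. The lemmas are proved in the Appendix.

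## II. Models and results

### A. The Hawkes process

The point processes $N_1,\dots,N_n$ have rates
$$\lambda_i(t)=\mu_i(t)+\sum_j w_{ij}\int_{[0,t)}\phi_{ij}(t,s)\,dN_j(s).$$
Distinct nodes $i,j$ are adjacent in the dependency graph $G^*$ if $w_{ij}+w_{ji}>0$. The positive numbers $\mu_{\min},\mu_{\max},L,\beta,\eta,d,w_{\max},w_{\rm sep}$ are the *model constants*. We track the dependence on two further parameters, $w\le1$ and $W\in[w,w_{\max}]$.

**Assumption 1** (Baselines). Each $\mu_i$ is deterministic, with $\mu_{\min}\le\mu_i\le\mu_{\max}$ and $|\mu_i'|\le L\mu_i$.

**Assumption 2** (Kernels). Each $\phi=\phi_{ij}$ is continuous, with $\phi(s,s)=1$, $-L\phi\le\partial_t\phi\le0$ and $0\le\phi(t,s)\le Le^{-\beta(t-s)}$.

**Assumption 3** (Stability and sparsity). All weights lie in $[0,w_{\max}]$, each row has at most $d$ nonzero weights, and $\sum_jw_{ij}\int_0^t\phi_{ij}(t,s)\,ds\le1-\eta$.

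**Assumption 4** (Mutual excitations). For $i\ne j$, either $w_{ij}=0$ or $w\le w_{ij}\le W$. If $w_{ij}$ and $w_{ji}$ are both positive, then $w_{ii}-w_{ij}\ge w_{\rm sep}$.

Compared with [1], we add exponential decay of the kernels, and we require separation only for reciprocal pairs. The process is *homogeneous* if the baselines are constant and the kernels depend only on $t-s$.

### B. Drifting clocks

A *clock* is a strictly increasing, absolutely continuous function $a$ with $a(0)=0$. Here $a(u)$ is the true time at which the clock shows $u$. Its *drift* on an interval is the integral of $|a'-1|$ over that interval. We observe
$$\widetilde N_i(u)=N_i(a_i(u)),\qquad 0\le u\le T,$$
where each unknown clock $a_i$ has drift at most $\rho T$ on $[0,T]$. An adversary may choose the clocks after seeing the process.

Put $h_0=\min(\sqrt w,\,w/W)$. If the process is known to be homogeneous, put $h_0=w/W$ instead.

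**Theorem 1.** *There is a constant $C$ such that, if*
$$\rho\le\frac{(wh_0)^2}{C\log^{12}(e/w)}\qquad\text{and}\qquad T\ge\frac{C\log^{12}(e/w)}{w^2h_0}\,\log n,$$
*then with probability at least $1-1/n$, Algorithm 1 returns $G^*$ for every admissible choice of clocks.*

For the converse, consider three nodes whose only nonzero weight is either $w_{31}=w$ or $w_{32}=w$. The kernel is $e^{-(t-s)}$, and the baselines satisfy $1/2\le\mu_i\le2$ and $|\mu_i'|\le\mu_i$.

**Theorem 2.** *There is an absolute constant $C$ for which the following hold as $w\to0$, uniformly in $T>0$.*

1. *If $\rho\ge w^3\log^C(1/w)$, then every estimator of $G^*$ errs with probability at least $1/2-o(1)$ for some such process and some adversary.*
2. *If also $T\le w^{-6}\log^{-C}(1/w)$, the clocks can be taken deterministic, with $|a_i'-1|\le\rho$ throughout.*
3. *If all baselines equal $1$, both statements hold with $w^2$ and $w^{-4}$ in place of $w^3$ and $w^{-6}$.*

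Suppose that $W=O(w)$ and that the model constants admit these examples. Up to logarithmic factors, the two theorems give the following.

| Class | Critical drift | Time sufficient below it |
|---|---|---|
| Non-stationary | $w^3$ | $w^{-5/2}\log n$ |
| Homogeneous | $w^2$ | $w^{-2}\log n$ |

The first row holds for all $W\le\sqrt w$. Part 2 of Theorem 2 shows that a transition occurs at the same place for clocks fixed in advance: the required time jumps from at most $w^{-5/2-o(1)}$ to at least $w^{-6+o(1)}$.

## III. Estimation algorithm

### A. Pairs of events at an unknown lag

Fix a smooth odd function $\Psi$ supported in $[-1,1]$ with $\Psi'(0)=-1$, and let $\psi=\Psi''$. Then $\int\psi=0$ and $\int_0^\infty\psi=1$. For an ordered pair $(i,j)$, an interval $I$, a lag $x$ and a filter $g\in\{\psi,\psi'\}$, define
$$S_g(I,x)=\int_I Z(s)\int g\Big(\frac{t-s-x}{h}\Big)\,dN_j(t)\,dN_i(s).$$
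With $Z\equiv1$, the statistic $S_\psi(I,0)$ is a smoothed form of the difference between the $ij$ and $ji$ counts of [1].

The following heuristic explains the exponent. On a window of length $B$, an edge contributes about $whB$, and the baselines contribute up to $h^3B$. This forces $h\lesssim\sqrt w$. The noise is about $\sqrt{hB}$, which forces $B\gtrsim1/(w^2h)$. The lag must stay within $h$ of a constant across the window, so $\rho\lesssim h/B\lesssim w^2h^2\lesssim w^3$.

### B. Reciprocal edges

As observed in [1], the two directions of an edge can cancel, and a third event is then needed. We use the mark
$$Z(s)=\int\zeta(s-r)\,dN_i(r),$$
where $\zeta$ is a smooth probability density supported in $(0,\epsilon)$ and $\epsilon\le1/2$ is a small constant. The third event need not lie within $h$ of the other two, so it costs no extra power of $w$. Each pair of nodes now has four *variants* of the statistic: two orders, each with or without the mark.

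### C. Algorithm description

For a sufficiently small constant $\kappa$, chosen last, set
$$h=\kappa h_0,\qquad \ell=\log\frac1{\kappa w},\qquad B=\frac{\ell^{12}}{\kappa^2w^2h},\qquad c_0=\mu_{\min}\min(1,w_{\rm sep}/4).$$
Implicit constants do not depend on $\kappa$. Let $\widetilde S$ be the statistic computed from the recorded times, marks included.

**Algorithm 1.** Start with the empty graph. For each pair of nodes and each variant:

1. Call two points $u,v\in\kappa h\mathbb Z\cap[1,T-B-1]$ a *match* if $|\widetilde S_\psi([u,u+B),v-u)|\ge c_0whB/2$.
2. Find the longest sequence of matches $(u,v)$ in which both coordinates increase by at least $2B$ at each step.
3. Add the edge if this sequence has length at least $T/(100B)$.

Step 2 is a longest path problem in an acyclic graph of size polynomial in $T/w$.

## IV. Analysis of Algorithm 1

Fix two nodes and let $\omega=\max(w_{ij},w_{ji})$. Our first lemma computes the mean of the statistic. Write
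$$J(s)=\mathbb E\big[Z(s)\,(w_{ji}\lambda_i(s)-w_{ij}\lambda_j(s))\big],\qquad G_g(y)=\int_0^\infty g(z-y)\,dz.$$

**Lemma 1.** *If $|I|\le2B$ and $I,I+x\subset[2,\infty)$, then*
$$\mathbb ES_g(I,x)=h\,G_g(x/h)\int_IJ+O(\kappa whB).$$
*Moreover, $|J|=O(\omega)$, and some variant satisfies $\int_IJ\ge c_0\omega|I|$.*

The second lemma controls the noise along all alignments at once. Call a pair of integers $(p,q)$ *quiet* if both of the following hold.

- Every unit interval within distance $4B$ of $pB$ or $qB$ contains at most $\ell^2$ events of the two nodes.
- For every variant and filter, $|S_g(I,x)-\mathbb ES_g(I,x)|\le\kappa whB$ whenever $I,x$ are as in Lemma 1, $I\subset[(p-3)B,(p+3)B]$ and $I+x\subset[(q-3)B,(q+3)B]$.

**Lemma 2.** *With probability $1-O(e^{-T/B})$, every sequence of integer pairs in $[0,2T/B]^2$ that is strictly increasing in both coordinates has at most $T/(1000B)$ members that are not quiet.*

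The third lemma is deterministic, which is what permits adversarial clocks. Call $u$ *steady* for a clock if its drift on $[u-1,u+B+1]$ is at most $\kappa h$.

**Lemma 3.** *Let $u$ be steady for $a_i$ and $v$ for $a_j$, with $a_i(u),a_j(v)\ge3$. Suppose that $|a_i(u)-pB|\le B$ and $|a_j(v)-qB|\le B$ for a quiet pair $(p,q)$. Then, with $I=a_i([u,u+B))$ and $x=a_j(v)-a_i(u)$,*
$$\widetilde S_\psi([u,u+B),v-u)=h\,G_\psi(x/h)\int_IJ+O(\kappa(w+\omega)hB).$$

*Proof of Theorem 1.* For large $C$ we have $\rho\le\kappa h/(1000B)$, and the conclusion of Lemma 2 holds for all pairs of nodes with probability at least $1-1/n$. Among intervals with disjoint interiors, a clock has drift exceeding $\kappa h$ on at most $T/(1000B)$.

Suppose that $\omega=0$ and the algorithm finds a sequence of length $T/(100B)$. Discard its unsteady members and then the first remaining member. For the rest, $a_i(u)$ and $a_j(v)$ are at least $B$ and increase by at least $B$ at each step. So the pairs $(\lfloor a_i(u)/B\rfloor,\lfloor a_j(v)/B\rfloor)$ are strictly increasing, and one of them is quiet. Since $J=0$, Lemma 3 bounds its statistic by $O(\kappa whB)$. For small $\kappa$ it is not a match, a contradiction.

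Now suppose that $\omega\ge w$. Consider the positive multiples $p$ of $4$ with $(p+3)B\le0.9T$. Discard $p$ if $(p,p)$ is not quiet, or if either clock has drift exceeding $\kappa h$ on the preimage of $[(p-1)B,(p+3)B]$. At least $T/(5B)$ values remain.

For each, take the grid points $u,v$ nearest to $a_i^{-1}(pB)$ and $a_j^{-1}(pB)$. They are steady, and successive ones are at least $2B$ apart. Also $x=O(\kappa h)$, so $G_\psi(x/h)=1+O(\kappa)$. By Lemmas 1 and 3, some variant has statistic at least $(c_0-O(\kappa))\omega hB$, giving a match. One variant therefore has a sequence of at least $T/(20B)$ matches. ∎

## V. Hiding an excitation

Call the parent process $X$ and the child $Y$. We construct random baselines and a clock for $X$ under which the recorded pair is within $o(1)$ in total variation of $\mathrm{Law}(X)\otimes\mathrm{Law}(Y)$.

### A. The environment

Let $R=10\lceil30\log(1/w)\rceil$, and from now on let $h=R^2\sqrt w$. Let $\varphi(t)=e^{-t}\mathbf 1_{[0,R]}(t)$. Fix a real Schwartz function $\theta$ of integral $1$ whose Fourier transform is supported in $[-1,1]$. Put $\varphi_h=\varphi*h^{-1}\theta(\cdot/h)$ and $\psi_0=\varphi-\varphi_h$. Since $\varphi$ has bounded variation,
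$$\|\psi_0\|_1=O(h),\qquad\|\psi_0\|_\infty=O(1),\qquad z_0:=\|\hat\varphi_h\|_1/(2\pi)=O(R).$$

Draw a frequency $y$ with density proportional to $|\hat\varphi_h|$ and an independent uniform phase $\vartheta$. With $\alpha^2=6Rz_0w$, set
$$b(s)=\alpha\cos(ys+\vartheta),\qquad \tilde b(t)=-\alpha\cos(yt+\vartheta+\arg\hat\varphi_h(y)).$$
This pair is stationary, and its law is invariant under a joint change of sign. By Fourier inversion,
$$\mathbb E\,b(s)\tilde b(t)=-3Rw\,\varphi_h(t-s).\tag{1}$$

Let $\chi$ be the density of a sum of $R/10$ independent uniform variables on $[0,10]$. Let $\tilde\chi$ be the convolution of $(3R)^{-1}\mathbf 1_{[-1,3R-1]}$ with a fixed smooth density on $[0,1]$, so that $\tilde\chi=1/(3R)$ on $[0,2R]$. The integer translates $\chi_m=\chi(\cdot-m)$ sum to $1$, as do the $\tilde\chi_m$. With independent copies $(b_m,\tilde b_m)$, take
$$\mu_X=1+\sum_{m\ge1}\chi_mb_m,\qquad\mu_Y=1+\sum_{m\ge1}\tilde\chi_m\tilde b_m.$$
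These baselines are always admissible, because $\alpha R$ and $\alpha/h$ tend to zero. In the homogeneous case, take $b=\tilde b=0$, $h=1$ and $\psi_0=\varphi$ instead. In either case let $\rho_0=(wh)^2\ge w^3$.

*Packet $m$* consists of the $X$-events generated at rate $\chi_m(1+b_m)$, their children, and the $Y$-events generated at rate $\tilde\chi_m(1+\tilde b_m)$. Up to translation, the packets are i.i.d. Let $Q_0$ be the law of the $X$-part of a packet, translated to $[0,R]$.

The rest of the baselines generates independent initial events near time zero. Let $X_0\subset[0,R]$ be the initial $X$-events. They have a child with probability $O(wR)=o(1)$, so we ignore their children.

### B. An unpredictable clock

For a large absolute constant $A$, let $\sigma=\rho_0R^A$. Let $2^{k_*}$ be the largest power of two below $\sigma^{-2}R^{-A}$, and let $M=2^{k_*}+7R$. The powers hidden in $\tilde O$ do not depend on $A$. Define
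$$a(u)=u+\sigma\sum_IU_I\operatorname{dist}(u,I^c).\tag{2}$$
Here $I$ ranges over the dyadic subintervals of $[4R,4R+2^{k_*}]$ of length at least $1$, and the $U_I$ are independent and uniform on $[-1,1]$. Thus $|a'-1|\le\sigma R$.

**Lemma 4.** *Let $P$ be the law of the union of packets $1,\dots,M$ when $X$ is recorded by (2). There are probability measures $\widehat P$ and $Q=Q_X\otimes Q_Y$, where $Q_X$ is the undistorted law of the $X$-part, such that*
$$\mathrm{TV}(P,\widehat P)\le w^{10}\qquad\text{and}\qquad\chi^2(\widehat P\,\|\,Q)=o(1).$$

### C. Removing the remaining dependence

The small dependence left by Lemma 4 would accumulate over many blocks. A second clock removes it. Since a clock cannot change the number of events, the coupling has to keep the event counts aligned.

**Lemma 5.** *Let $X_0,\xi_1,\xi_2,\ldots\subset[0,R]$ be random finite sets such that $X_0\cup\bigcup_m(m+\xi_m)$ is a mixture of Poisson processes on $[0,\infty)$ with rates in $[1/3,3]$. Let $Y$ be any random variable. Let $\delta_m$ be the total variation distance between the law of $(X_0,Y,\xi_1,\dots,\xi_m)$ and the law obtained by replacing $\xi_m$ with an independent sample from $Q_0$. For a suitable absolute constant $C_1$, put*
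$$\mathcal B=R^{C_1}\Big(1+w^{10}T+\sum_{m\le3T}\delta_m\Big).$$
*If $\mathcal B\le T/10$, there are i.i.d. samples $\xi_m'$ from $Q_0$, independent of $(X_0,Y)$, with the following property. With probability $1-o(1)$, a clock of drift at most $\mathcal B$ records $X_0\cup\bigcup(m+\xi_m)$ as $X_0\cup\bigcup(m+\xi_m')$ on $[0,T]$.*

*Proof of Theorem 2.* Group the packets into blocks of $M$ and use an independent translate of (2) in each. Each translate moves only the events of its own block, so they form one clock, independent of the process. If $T\le M$, only the first block and the initial events are visible, and Lemma 4 gives the desired approximate independence.

Let $T>M$. Split the recorded $X$-events of each block afresh into sets $m+\xi_m$, using the conditional law of $M$ independent $Q_0$-packets given their union. On a $Q_X$-null set, use any split with $\xi_m\subset[0,R]$. This operation increases neither total variation nor relative entropy.

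Since $\mathrm{KL}(\widehat P\|Q)\le1$, the chain rule and Pinsker's inequality bound the sum of the $\delta_m$ over a block by $\sqrt M$ under $\widehat P$. Under $P$ the bound is $\sqrt M+2Mw^{10}$. Blocks are independent, so Lemma 5 applies with $Y$ the list of all child-node events, grouped by block, and with $\mathcal B=\tilde O(T/\sqrt M)$.

Compose the two clocks, and use the identity if the construction fails. The total drift is at most $\mathcal B+2\sigma RT\le\rho_0R^{O(1)}T$. The recorded pair is within $o(1)$ of $\mathrm{Law}(X)\otimes\mathrm{Law}(Y)$.

Finally, let node 3 be $Y$, let one of nodes 1 and 2 be $X$, and let the other be an independent copy of $X$ with its own baseline. Both choices give data within $o(1)$ of the same product law, so the Bayes error is $1/2-o(1)$. Fixing the baselines, and also the clock when $T\le M$, proves all three parts. ∎

## VI. Conclusion

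An unknown smooth environment lowers the tolerable clock drift from $w^2$ to $w^3$. Our bounds differ by logarithmic factors, and we have not shown them to be sharp when $W\gg\sqrt w$ or when strong self-excitation is required at every node. For clocks fixed in advance, the lower bound stops at $T=w^{-6+o(1)}$. Whether much longer observation overcomes such clocks remains open.

## Appendix

### A. The mean: Proof of Lemma 1

In the cluster representation [11], each baseline event is the root of an independent family. For a tuple $\mathcal A$ of (node, time) pairs, let $k_{\mathcal A}$ be the density of such tuples lying in one family. Factorial moment densities are sums over partitions of products of the $k$'s. Write $m_i(t)=k_{(i,t)}=\mathbb E\lambda_i(t)\le\mu_{\max}/\eta$.

If $t$ is later than all times in a nonempty tuple $\mathcal A$, splitting according to the parent of $(b,t)$ gives
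$$k_{\mathcal A,(b,t)}=\sum_cw_{bc}\int_0^t\phi_{bc}(t,r)\,k_{\mathcal A,(c,r)}\,dr+\sum_{(c,s)\in\mathcal A}w_{bc}\phi_{bc}(t,s)\,k_{\mathcal A}.\tag{3}$$
Let $K_p$ be the supremum of $k$ over $p$-tuples, and let $K_p^\times$ be the supremum over tuples involving at least two nodes. Then (3) yields
$$\eta K_{p+1}\le pw_{\max}K_p,\qquad \eta K^\times_{p+1}\le O(W)K_{p+1}+pWK_p+pw_{\max}K_p^\times,$$
with $K_1^\times=0$. To justify the rearrangement, first keep boundedly many generations, where the suprema are finite and (3) holds with "$\le$", and then pass to the limit. Hence $K_p\le(p-1)!\,C^p$ and $K_2^\times,K_3^\times=O(W)$.

By (3) and $|\partial_t\phi|\le L\phi$, each $k$ of order at most three is $O(1)$-Lipschitz in its latest time. For $m_i$ this follows from the rate equation. If the tuple involves two nodes, each product $w_{bc}k$ in (3) is $O(W)$, and so is the Lipschitz constant.

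Separate the partitions in which $(j,t)$ is a singleton. The density of $\mathbb E[Z(s)\,dN_i(s)\,dN_j(t)]$ becomes
$$\bar m(s)m_j(t)+e(s,t),\qquad \bar m=\mathbb E[Z\lambda_i].$$
Here $\bar m$ is bounded and Lipschitz. The remainder $e$ is $O(W)$, and is $O(W)$-Lipschitz in the later of $s,t$.

Each filter is the second derivative of a compactly supported function. Integrating by parts once in $t$ and once in $s$ bounds the contribution of $\bar m\,m_j$ by $O(h^3B)$. In the homogeneous case, $m_j$ is bounded and nondecreasing by Picard iteration, so one integration by parts gives $O(h^2)$ instead. In each case this is $O(\kappa whB)$.

Next consider $e$. If $|x|>h$, integrate first in the later variable and use $\int g=0$. The contribution is $O(Wh^2B+h^2)$, where the last term comes from the ends of $I$, and $G_g(x/h)=0$. If $|x|\le h$, replace $e$ on each side of the diagonal by its one-sided limit. With the same error, the contribution is
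$$h\,G_g(x/h)\int_I\big(e(s,s+)-e(s+,s)\big)\,ds.$$
By the compensation formula, the integrand is $\mathbb E[Z\lambda_i(\lambda_j+w_{ji})]-\mathbb E[Z\lambda_j(\lambda_i+w_{ij})]=J$. Since $Wh\le\kappa w$, the formula follows. The moment bounds give $|J|=O(\omega)$.

If only $w_{ji}$ is positive, the unmarked variant has $J=w_{ji}m_i\ge\omega\mu_{\min}$. The opposite direction is symmetric. If both weights are positive, let $\Upsilon=w_{ji}\lambda_i-w_{ij}\lambda_j$. By Lipschitz continuity of the pair densities, the marked variant satisfies
$$J^{ij}(s)=\int\zeta(s-r)\big\{\mathbb E[\lambda_i\Upsilon](r)+w_{ji}(w_{ii}-w_{ij})m_i(r)\big\}\,dr+O(\omega\epsilon),$$
with a constant independent of $\zeta$. Exchanging $i$ and $j$ changes the sign of $\Upsilon$. In $w_{ji}J^{ij}+w_{ij}J^{ji}$, the first terms therefore combine to $\mathbb E\Upsilon^2\ge0$. For small $\epsilon$,
$$w_{ji}J^{ij}+w_{ij}J^{ji}\ge\omega^2w_{\rm sep}\mu_{\min}/2.$$
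Integrating over $I$ proves the last claim. ∎

### B. Noise along all alignments: Proof of Lemma 2

The bound $K_p\le(p-1)!\,C^p$ on factorial cumulant densities gives a uniform exponential moment for the count of a node in a unit interval.

Define the *age* of an event as the time since the root of its family. For small $c>0$, Assumptions 2 and 3 give $\sum_jw_{ij}\int_0^t\phi_{ij}(t,s)e^{c(t-s)}ds\le1-\eta/2$. Summing over generations shows that events of age exceeding $r$ have rate $O(e^{-cr})$ at each node.

First keep only the events of age at most $\ell^2$, but center the statistics at their original means. Fix a variant, a filter, a lag $x$ and an interval $I$ with integer endpoints. Let $Y_k$ be the contribution of $s\in[k,k+1)$. Set it to zero if any of the boundedly many unit cells it involves has more than $\ell^2/2$ events. Then $|Y_k|=O(\ell^6)$ and $\mathbb E|Y_k|=O(h)$, so $\operatorname{Var}Y_k=O(\ell^6h)$. By Cauchy–Schwarz, the two truncations change the total mean by $O(Be^{-c\ell^2})$.

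Each $Y_k$ depends on the families rooted in two intervals of length $O(\ell^2)$. So the $Y_k$ split into $O(\ell^2)$ classes of independent variables. Bernstein's inequality in each class bounds the probability of a total deviation of $\kappa whB/2$ by
$$O(\ell^2)\exp(-c\kappa^2w^2hB/\ell^{10})=O(\ell^2)e^{-c\ell^2}.$$
Take a union bound over integer endpoints and $x\in(h/B)\mathbb Z$, which gives $e^{O(\ell)}$ choices. When the count bounds hold, rounding $I$ and $x$ changes the statistic and its mean by $O(\ell^6)\ll\kappa whB$. Thus, for the retained events, a given pair fails to be quiet with probability at most $e^{-c\ell^2}$, after decreasing $c$.

In a strictly increasing sequence, each pair shares root intervals with $O(1)$ others. A constant fraction of its members are therefore independent. There are at most $4^{2T/B+1}$ such sequences. For small $\kappa$, the probability that one of them has $T/(2000B)$ failing members is $O(e^{-T/B})$.

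It remains to restore the old events of the two nodes in $[0,2T+5B]$. A family whose oldest such event has age $D>\ell^2$ affects $O(1+D/B)$ members of any sequence. The families form a Poisson process, and the expected number with $D>r$ is $O(Te^{-cr})$. For fixed $\gamma$ and small $\kappa$,
$$\log\mathbb E\exp\Big(\gamma\sum_{D>\ell^2}(1+D/B)\Big)=O(Te^{-c\ell^2/2})\le T/B.$$
Choosing $\gamma$ large shows that at most $T/(2000B)$ members are affected, except with probability $e^{-T/B}$. ∎

### C. Steady windows: Proof of Lemma 3

Let $e_i(s)=(a_i^{-1}(s)-u)-(s-a_i(u))$ on the steady window, and define $e_j$ from $v$ in the same way. Both have total variation at most $\kappa h$. In true time, the argument of the recorded filter is $(t-s-x+e_j(t)-e_i(s))/h$, so only pairs with $|t-s-x|\le2h$ contribute.

Replace $e_j(t)$ by $e_j(s+x)$, and the recorded mark by the true mark. Each term changes by $O(\ell^2/h)$ times the variation of $e_i$ and $e_j$ within unit distance of $s$ and $s+x$. By the count bound, the total change is $O(\ell^6)$.

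Put $x(s)=x+e_i(s)-e_j(s+x)$. This function equals $x$ at the left end of $I$ and has variation at most $2\kappa h$. By the fundamental theorem of calculus, the modified statistic is
$$S_\psi(I,x)-\frac1h\int_IS_{\psi'}\big(I\cap[r,\infty),x(r)\big)\,dx(r).$$
Quietness and Lemma 1 bound the integrand by $O((w+\omega)hB)$, and they evaluate the first term. ∎

### D. The second moment: Proof of Lemma 4

Delete children born more than $R$ after their parents, which changes $P$ by $O(Me^{-R})$. Let $Q$ be the product of the two undistorted marginals.

*Step 1: generating functionals.* We encode a signed law by the integral of $\prod_{s\in X}(1+f(s))\prod_{t\in Y}(1+g(t))$. Independent superposition corresponds to multiplication. Put $\nu_X=\frac12\sum_{m=1}^M\chi_m$ and $\nu_Y=\frac12\sum_{m=1}^M\tilde\chi_m$. Note that $\nu_X=1/2$ on $[R,M]$, so $\nu_X\circ a=\nu_X$. For a series
$$F=\sum_{p,q}\int F_{pq}\,f^{\otimes p}g^{\otimes q}\,d\nu_X^p\,d\nu_Y^q,$$
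define the submultiplicative norms $\|F\|_r=\sum r^{p+q}\|F_{pq}\|_\infty$. We measure errors in $\|F\|=\|F\|_{10R}$. If the variables of each type lie in a window of length at most $4R$, then $F$ encodes a signed measure of total variation at most $\|F\|$.

Let $\mathcal E(s)=(1+f(s))\exp(w\int\varphi(t-s)g(t)\,dt)-1$. The logarithm of the functional of packet $m$ is
$$H_m(f,g)=\int\chi_m\mathcal E+\int\tilde\chi_mg+\log\mathbb Ee^V,\qquad V=\int\chi_mb\,\mathcal E+\int\tilde\chi_m\tilde b\,g.$$
We have $\chi_m\le2\nu_X$ and $\tilde\chi_m\le2\nu_Y$, and $\varphi(t-s)\le6R\nu_Y(t)$ for $s\in[m,m+R]$. Hence $V=\tilde O(\sqrt w)$. Odd moments of $V$ vanish, so $\log\mathbb Ee^V=\frac12\mathbb EV^2+\tilde O(w^2)$. By (1), the mixed part $K_m=H_m(f,g)-H_m(f,0)-H_m(0,g)$ satisfies
$$K_m=3Rw\iint\chi_m(s)\tilde\chi_m(t)\psi_0(t-s)f(s)g(t)\,ds\,dt+\tilde O(w^2).\tag{4}$$

*Step 2: the effect of the clock.* Given $a$, the recorded functional is that of $Q$ times $\exp(\sum_mK_m^a+D^a)$, where
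$$K^a_m=K_m(f\circ a^{-1},g),\qquad D^a=\sum_m\big[H_m(f\circ a^{-1},0)-H_m(f,0)\big].$$
We claim that $D^a=\tilde O(\sigma)$. Its terms of degree at least six are $\tilde O(\alpha^6)=\tilde O(w^3)$, those of degrees three and five vanish, and the linear term is $\int(a'-1)f$.

For $p=2,4$, the Lebesgue kernel of $\sum_mH_m(f,0)$ is
$$H^{(p)}(s_1,\dots,s_p)=\frac1{p!}\operatorname{cum}(b(s_1),\dots,b(s_p))\sum_m\prod_l\chi_m(s_l).$$
It is $O(1)$-Lipschitz. The corresponding kernel of $D^a$ is $H^{(p)}(a(u))\prod_la'(u_l)-H^{(p)}(u)$. This vanishes unless the $u_l$ lie in $[2R,M-R]$ and within $2R$ of each other. There the sum over $m$ can be extended to $\mathbb Z$, and $a(u_l)=u_l+z+O(\sigma R^2)$ for a common $z$.

The cumulant is translation invariant. For $k<R/10$ we have $\|\chi^{(k)}\|_\infty\le5^{-k}$, so the $k$th derivative of $z\mapsto\prod_l\chi(u_l+z)$ is bounded by $1$. Poisson summation shows that the sum over $m$ is translation invariant up to $O(R(2\pi)^{-R/10})\le w^3$. This proves the claim.

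Split $D^a$ into at most $M$ pieces $D_m^a$, according to the unit interval containing the leftmost variable. Each piece has an $X$-window of length at most $3R$. The $X$-window of $K_m^a$ is $a^{-1}[m,m+R]$, and its $Y$-window is $[m-1,m+3R]$.

*Step 3: reduction to a Gaussian expectation.* For $F\in\{K_m^a,D_m^a\}$, let $F^*$ be the part of $e^F-1$ of degree at most $100$. At $r=w^{-1/4}$ we have $\|V\|_r=\tilde O(w^{1/4})$, and the formulas above give $\|F\|_r\le1$. So the discarded part has norm at most $e(10R/r)^{101}$, and $1+F^*=e^F(1+O(w^{24}))$. There are $O(w^{-6})$ factors. Replacing their product by
$$\Pi_a=\prod_F(1+F^*)$$
therefore changes the recorded law by $O(w^{18})$ in total variation. The result may be a signed measure.

The law $Q$ is the superposition of a Poisson process of intensity $\nu=(\nu_X,\nu_Y)$ and an independent point process, because $|b|,|\tilde b|\le1/2$. Multiplying the Poisson functional by $\Pi_a$ gives a signed measure whose density $\mathcal L_a$, relative to the Poisson law, has the kernels of $\Pi_a$ as its Wiener–Itô kernels [12]. In particular, $\mathcal L_a$ has mean $1$.

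Adding an independent process contracts the $L^2$ norm of a density. It therefore suffices to prove
$$\mathbb E[\mathcal L_a\mathcal L_{\bar a}]\le1+o(1)\tag{5}$$
for independent clocks $a,\bar a$. Indeed, $P$ is then within $O(w^{18})$ of a signed measure whose $Q$-density is $1+o(1)$ in $L^2$. Its normalized positive part is the required $\widehat P$.

Let $\mathbf Z$ be circular complex Gaussian white noise with control measure $\nu$, and evaluate polynomials at $\mathbf Z$ by multiple Wiener integrals. Evaluation is multiplicative, since $\mathbb E[\mathbf Z(f)\mathbf Z(g)]=0$. The Poisson and Gaussian isometries both give the inner product $\sum p!\,q!\langle F_{pq},F'_{pq}\rangle$ on symmetric kernels [12], [13]. Thus, for fixed clocks,
$$\mathbb E[\mathcal L_a\mathcal L_{\bar a}]=\mathbb E\big[\Pi_a(\mathbf Z)\overline{\Pi_{\bar a}(\mathbf Z)}\big].\tag{6}$$

*Step 4: expansion.* Call the factors $F^*$ in (6) *mixed* if they come from a $K_m$, and *pure* otherwise. Each lies on the side of $a$ or of $\bar a$. Join two factors if their windows of the same type overlap. This is a dependency graph of degree $O(R)$.

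Let $\operatorname{wt}(\Gamma)$ be the expected product of a connected set $\Gamma$ of factors. Expanding and factoring over components bounds (6) by $\exp\sum_\Gamma|\operatorname{wt}(\Gamma)|$.

Gaussian hypercontractivity states that $\|F\|_{L^r}\le(r-1)^{k/2}\|F\|_{L^2}$ for polynomials of degree at most $k$ and $r\ge2$ [13]. Combining it with Hölder's inequality over $O(R)$ color classes gives
$$|\operatorname{wt}(\Gamma)|\le\tilde O(w)^{\#\text{mixed}}\,\tilde O(\sigma)^{\#\text{pure}}.\tag{7}$$
At most $O(R)^k$ connected sets of size $k$ contain a given factor. Hence the sets with at least two pure factors contribute $\tilde O(\sigma^2M)$ in total.

If $\operatorname{wt}(\Gamma)\neq0$, every window of every factor must meet a window of the same type from the opposite side. Otherwise, rotating $\mathbf Z$ on that window by a uniform phase shows that the weight is zero.

Call $m$ *close* if $|a^{-1}(m)-\bar a^{-1}(m)|\le100R$. We claim that a set of nonzero weight with at most one pure factor contains a mixed factor with a close index.

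By the window rule, it has mixed factors on both sides. Applied to $Y$-windows, the rule shows that the smallest mixed indices on the two sides differ by at most $4R$, and so do the largest. Suppose that no index is close. Of the two leftmost mixed factors, one then has an $X$-window to the left of all mixed $X$-windows of the opposite side. It must meet a pure factor from that opposite side. The same holds at the right end.

If $a^{-1}-\bar a^{-1}$ has the same sign at both ends, these two pure factors lie on different sides. If the signs differ, the ends are much more than $R$ apart, because this function has slope $o(1)$. In both cases the pure factors are distinct, which proves the claim.

By (7), sets of size at least three contribute $\tilde O(w^3)$ per close index. The remaining sets consist of one mixed factor from each side. By (4), such a pair containing $K_m^a$ has weight at most
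$$\tilde O(w^2)\int_{a^{-1}[m,m+R]}\Lambda(a(u)-\bar a(u))\,du+\tilde O(w^3),\qquad\Lambda(y)=\int|\psi_0(t)\psi_0(t+y)|\,dt.$$
Here $\|\Lambda\|_1=O(h^2)$ and $\|\Lambda\|_\infty=O(1)$. If $m$ is close, then $|a-\bar a|\le300R$ on $a^{-1}[m,m+1]$. Altogether, (6) is at most
$$\exp\Big(\tilde O(\sigma^2M)+\int_0^{M+R}v(a(u)-\bar a(u))\,du\Big),$$
where $v=\tilde O(w^2)\Lambda+\tilde O(w^3)\mathbf 1_{[-300R,300R]}$. In particular, $\|v\|_\infty=\tilde O(w^2)$ and $\|v\|_1=\tilde O(\rho_0)$.

*Step 5: averaging over the clocks.* Let $\mathcal G_s$ reveal the coefficients of both clocks for all intervals starting by time $s$. It determines the clocks up to time $s$.

Suppose that $u\in[4R,4R+2^{k_*}]$ and $2^k\le u-s<2^{k+1}$ for some $k\ge0$. The dyadic interval $I$ of length $2^k$ containing $u$ starts after $s$. Given all coefficients other than $U_I$, the difference $a(u)-\bar a(u)$ is uniform on an interval of length $2\sigma\operatorname{dist}(u,I^c)$. Therefore
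$$\mathbb E[v(a(u)-\bar a(u))\mid\mathcal G_s]\le\min\Big(\|v\|_\infty,\frac{\|v\|_1}{2\sigma\operatorname{dist}(u,I^c)}\Big).$$
Integrate over $u$ and sum over the $O(R)$ values of $k$. The other $u>s$ have total length $O(R)$. We obtain
$$\mathbb E\Big[\int_s^{M+R}v(a-\bar a)\,du\;\Big|\;\mathcal G_s\Big]\le\gamma:=\tilde O(w^2+\rho_0/\sigma).$$
Expanding the exponential into time-ordered integrals, as in Khasminskii's lemma, bounds $\mathbb E\exp\int v$ by $\sum_{k\ge0}\gamma^k$. For large $A$, both $\gamma$ and $\tilde O(\sigma^2M)$ are $o(1)$. This proves (5). ∎

### E. Aligning event counts: Proof of Lemma 5

We read the old packets $\xi_m$ and write new packets $\xi_m'$, each in order. Let $\Delta$ be the number of events read minus the number written.

- If $\Delta=0$, read one packet and write one. Use a maximal coupling of $Q_0$ with the law of the old packet given $X_0$, $Y$ and the earlier old packets. If the two agree, call them *matched*.
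- If $\Delta>0$, write a fresh sample from $Q_0$.
- If $\Delta<0$, read a packet.

After $\lfloor3T\rfloor$ reads, finish any run of writes, and then extend the new sequence with fresh samples. Each new packet has conditional law $Q_0$. So the new packets are i.i.d. and independent of $(X_0,Y)$. The expected number of disagreements is at most $\bar\delta=\sum_{m\le3T}\delta_m$.

We bound the number $\mathcal U$ of unmatched packets before the extension. The size distribution $(q_k)$ of a new packet is a mixture of Poisson laws with means $1+o(1)$. Sum over the level from which a run of writes could jump past $\Delta=0$. The probability that it does so is at most
$$\frac{\sum_{k\ge2}(k-1)q_k}{1-q_0}=\frac1{e-1}+o(1)<\frac23,$$
and its expected overshoot is at most $\sum_k\binom k2q_k/(1-q_0)=O(1)$. Thus each run of writes restores $\Delta=0$ with probability at least $1/3$, and the expected number of such runs is at most $3\bar\delta$.

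Call packets with more than $R^2$ events exceptional, and likewise runs of more than $2R$ empty old packets. By Poisson tail bounds, the expected total size of the former and total length of the latter are $O(w^{10}T)$, among the packets read and those written at $\Delta=0$.

A run of writes starts with $\Delta$ at most the size of the last packet read, and has expected length $O(\Delta)$ by Wald's identity. A run of reads starts with $|\Delta|$ at most an overshoot or the size of a packet written at a disagreement. It reads at most $|\Delta|$ nonempty packets, separated by at most $2R$ empty ones outside exceptional runs. Consequently,
$$\mathbb E\,\mathcal U=\tilde O(1+\bar\delta+w^{10}T).$$

Consider a maximal run of old packets $m\in[p,q]$ matched with new packets $m+z$. The old configuration on $(p+R,q)$ is a translate of the new one on $(p+R+z,q+z)$, and equally many events precede the two intervals. Let the clock be this translation there.

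Corresponding gaps between these intervals, including the initial gaps, contain equally many events. An increasing piecewise linear bijection carries each new gap, with its events, onto the old one. Its drift is at most the sum of the two gap lengths. The total length outside the translated intervals is $O(R(\mathcal U+1))$.

For large $C_1$, Markov's inequality bounds this quantity by $\mathcal B$ with probability $1-o(1)$. Since $\mathcal B\le T/10$, the translated intervals then extend beyond recorded time $T$, so the clock is defined on all of $[0,T]$. ∎
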